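# A Wide Network's Loss Surface Is Almost Convex Until It Contains Every Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Czarnecki et al. (2019) showed that any low-dimensional pattern occurs somewhere in the loss surface of a large network, at weights built for the purpose. We determine how far from randomly initialised or lazily trained weights one has to look. Take a ReLU network of width $m$ and any fixed depth, a convex Lipschitz loss, and $N$ samples from a bounded density in $d$ dimensions. The critical distance is

$$R_N=\min\left\{\sqrt N\,m^{1/8},\ m^{\frac{d+1}{4d+8}}\right\}.$$

We prove that: (i) within distance $o(R_N)$ the loss is asymptotically convex, so no non-convex pattern occurs; (ii) every pattern occurs at radius $O(R_N)$, on a slice through the trained weights; and (iii) the smallest slices can transfer to the test loss only once $N$ reaches order $m^{d/(4d+8)}$. Below this sample size, one larger slice can show any two prescribed patterns, one in the training loss and one in the test loss.

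## 1 Introduction

There are two very different accounts of the loss surface of a large network. In the first, it is almost convex, because a wide network is almost linear in its weights (Jacot et al., 2018; Allen-Zhu et al., 2019). In the second, it contains everything. Skorokhodov and Burtsev (2019) found planes on which the loss draws prescribed pictures, and Czarnecki et al. (2019) proved that such planes always exist. Their construction overwrites the network and lies at distance at least of order $\sqrt m$ from its initialisation. Its variant containing an approximate global minimum has no guarantee of transfer to test data.

We locate the boundary between these accounts, up to constant factors, for every fixed depth and every sample size. Convexity ends at the same scale at which all patterns appear. When $N\ll N_*:=m^{d/(4d+8)}$ there are three phases.

| Distance $R$ from initialisation | Training loss | Test loss |
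|---|---|---|
| $R\ll\sqrt N m^{1/8}$ | convex patterns only | convex patterns only |
| $\sqrt N m^{1/8}\ll R\ll m^{\frac{d+1}{4d+8}}$ | every pattern | convex patterns only |
| $R\gg m^{\frac{d+1}{4d+8}}$ | every pattern | every pattern, chosen independently |

When $N\ge N_*$ the middle phase disappears, and both losses become universal at the same radius.

The closest earlier estimate is a linearisation error of $\tilde O(R^{4/3}m^{-1/6})$ at each training input (Allen-Zhu et al., 2019; Cao and Gu, 2019, Lemma 4.1). It gives almost-convexity up to $m^{1/8}$, apart from logarithms, and underlies the width requirement $m=\tilde\Omega(R^8)$ of Chen et al. (2021). We show that this exponent is exact for a fixed dataset, but not for growing datasets or the test loss. For smooth activations, Bai and Lee (2020) obtain quadratic behaviour at distance $m^{1/4}$. The ReLU threshold approaches that exponent only as $d\to\infty$.

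## 2 From convex losses to universal approximators

Fix $d,H,k\ge1$, put $D=d+1$, and let $\mathcal X$ be the unit ball of $\mathbb R^d$. The network has $H$ hidden layers of width $m$, in the neural tangent parameterisation:

$$a^0=(x,1),\qquad z^l=W^la^{l-1},\qquad a^l=(z^l_+/\sqrt m,\,1),\qquad f_\theta(x)=z^{H+1}\in\mathbb R.$$

The last column of $W^l$ holds the biases, and $U^l$ denotes the other columns. All entries of $\theta_{\rm init}$ are independent $\mathcal N(0,1)$ variables. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The loss $\ell(f,y)\ge0$ is convex and 1-Lipschitz in $f$, as are the logistic, hinge and absolute losses. The data law satisfies $\mathbb E\ell(0,y)<\infty$, and its input marginal $\mu$ has a bounded density on $\mathcal X$. We draw $N$ independent samples, with empirical input law $\mu_N$ and mean loss $L_N$. The sequence $N=N(m)$ is arbitrary. The value $N=\infty$ stands for $\mu$ and the test loss $L_\infty$, so $R_\infty^2=m^{D/(2D+2)}$.

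A *pattern* is a continuous function $\mathcal T:Q\to[0,1]$ on a unit cube in $\mathbb R^k$. After a translation and the subtraction of a constant, we assume $0\in Q$ and $\mathcal T(0)=0$. A *slice through* $\theta_0$ is a map $\theta(\alpha)=\theta_0+\sum_i\alpha_i\theta_i$, and its *radius* is $\max_Q|\theta(\alpha)-\theta_0|$. It *draws $\mathcal T$ in $L$ to accuracy $\epsilon$* if

$$|L(\theta(\alpha))-L(\theta_0)-\mathcal T(\alpha)|\le\epsilon\qquad\text{for all }\alpha\in Q.$$

Non-convexity comes from pushing neurons across their kinks, and two kinds of neuron are cheap to push. Some lie near their kink at one training input. Others have such small weights that they lie near it at every input. These give the two terms of $R_N$. We first show that nothing cheaper exists, and then draw patterns with each kind.

**Conventions.** Limits are taken as $m\to\infty$, and "whp" means with probability tending to one. Constants $c,C$ never depend on $m$ or $N$. Quantities without a subscript $\theta$ are evaluated at $\theta_{\rm init}$. The backward pass is

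$$g^{H+1}=1,\qquad \beta^l=(U^{l+1})^\top g^{l+1},\qquad g^l_j=\mathbf 1\{z^l_j>0\}\,\beta^l_j/\sqrt m .$$

The field $\mathcal F_l$ is generated by $W^1,\dots,W^l$ and all inputs under consideration. We use the Bernstein, Rosenthal, Sudakov–Fernique and Gaussian concentration inequalities in their textbook forms (Boucheron et al., 2013).

The first lemma says that the input can be read linearly from every hidden layer.

**Lemma 1.** *Let $\eta=m^{-1/3}$, $P^0=I_D$ and $P^l=\frac2{\sqrt m}P^{l-1}[(W^l)^\top,0]$. Let $\mathcal E_l$ be the event that, for all $i\le l$, we have $\|W^i\|\le3\sqrt m$ and, if $i\le H$,*

$$\sup_{x\in\mathcal X}|P^ia^i(x)-P^{i-1}a^{i-1}(x)|\le\eta .$$

*Then $\mathcal E:=\mathcal E_{H+1}$ holds whp.*

*Proof.* The norm bounds are standard. They make each $\|P^l\|$ bounded and each $a^l$ bounded and $C$-Lipschitz. Condition on $\mathcal F_{l-1}$ within $\mathcal E_{l-1}$. If $w_j$ are the rows of $W^l$, then

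$$P^la^l(x)=\frac2m\sum_jP^{l-1}w_j\,(w_j\cdot a^{l-1}(x))_+ .$$

This is an average of independent sub-exponential vectors with mean $P^{l-1}a^{l-1}(x)$. By Bernstein's inequality, it deviates by more than $\eta/2$ with probability at most $Ce^{-cm^{1/3}}$. A union bound over a $1/m$-net of $\mathcal X$ finishes the proof. ∎

The norm bounds also give the following by induction over layers. On $\mathcal E_l$, if $|\theta-\theta_{\rm init}|\le\sqrt m$, then $a^l_\theta$ is bounded and $C$-Lipschitz in $x$, and $|z^l_\theta-z^l|\le C|\theta-\theta_{\rm init}|$. On $\mathcal E$ we have $|g^l|\le C$ and $|\beta^l|\le C\sqrt m$.

Next we compare the backward pass with a normalised one in which every gate is open:

$$\hat g^{H+1}=1,\qquad b^l=(U^{l+1})^\top\hat g^{l+1},\qquad\hat g^l=b^l/|b^l|,\qquad\gamma_l=g^{l+1}\cdot\hat g^{l+1}.$$

The vector $b^l$ is standard Gaussian, is independent of $\mathcal F_l$, and does not depend on $x$. We use the Gaussian conditioning technique (see Yang, 2019).

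**Lemma 2.** *Fix $x$, and let $\xi\in\mathbb R^m$ be determined by $\mathcal F_l$ and $b^l$. Then*

$$\beta^l\cdot\xi=\gamma_l\,b^l\cdot\xi+|\xi|\,Y,$$

*where $\mathbb E[|Y|^q\mid\mathcal F_l]\le C_q$ for every $q\ge1$. The same moment bounds hold for $\gamma_l$ and each $\beta^l_j$. Moreover, $\mathbb E|\gamma_1-2^{1-H}|\to0$ uniformly in $x$.*

*Proof.* For $l=H$ we have $\beta^H=b^H$ and $\gamma_H=1$. For $l<H$, write $W,g,\hat g$ for the quantities of layer $l+1$, and put $e=a^l/|a^l|$ and $g'=g-\gamma_l\hat g$. The vector $g$ depends on $W$ only through $We$, and $\hat g$ does not depend on $W$.

We can write $g=J(U^{H+1})^\top/\sqrt m$, where $J$ is $\mathcal F_H$-measurable and $\|J\|\le\prod_{i=l+2}^H(\|W^i\|/\sqrt m)$. Given $\mathcal F_H$, the variable $g\cdot We$ is centred Gaussian with standard deviation at most $\|J\|\|W\|/\sqrt m$. Also $\hat g\cdot We$ is standard Gaussian given $\mathcal F_l$. Hence $|g|$, $\gamma_l$ and $g'\cdot We$ have bounded moments given $\mathcal F_l$.

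Decompose $(\xi,0)=se+\xi'$ with $\xi'\perp e$. Then

$$\beta^l\cdot\xi-\gamma_l\,b^l\cdot\xi=s\,g'\cdot We+g'\cdot W\xi'.$$

Condition on $\mathcal F_l$, the layers after $W$, and the vectors $We$ and $W^\top\hat g$. This fixes $g'\perp\hat g$ and $\xi'\perp e$, so the last term is $\mathcal N(0,|g'|^2|\xi'|^2)$. The bound on $Y$ follows. Taking $\xi$ to be a coordinate vector gives the bound on $\beta^l_j$.

Finally, take $\xi_j=\mathbf 1\{z^l_j>0\}b^l_j/|b^l|$. Then $\gamma_{l-1}=\beta^l\cdot\xi/\sqrt m$. The indicators are independent fair coins, independent of $b^l$, so $b^l\cdot\xi/\sqrt m\to\frac12$ in probability. Thus $\gamma_{l-1}=\gamma_l/2+o_P(1)$ uniformly in $x$, and the moment bounds give convergence in mean. ∎

The next lemma is the source of the dimension-dependent exponent. Its proof uses a non-sharp form of the Blaschke–Groemer random simplex inequality (Groemer, 1973), in the spirit of Drury's (1984) estimates for Radon transforms.

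**Lemma 3.** *Let $l\le H$, $t\ge\eta$ and $A=\{x\in\mathcal X:|z^l_j(x)|\le t\}$. On $\mathcal E_{l-1}$,*

$$\mathbb E[\operatorname{vol}(A)^{D+1}\mid\mathcal F_{l-1}]\le Ct^D .$$

*Proof.* Put $J(x_1,\dots,x_D)=|\det(a^0(x_1),\dots,a^0(x_D))|$. We first show that every Borel set $A\subset\mathcal X$ of positive volume satisfies

$$\int_{A^D}J\ge c\operatorname{vol}(A)^{D+1}.\tag{1}$$

Fix $x_D$, and let $X,X_1,\dots,X_d$ be independent and uniform on $A-x_D$. The map $v\mapsto\mathbb E|v\cdot X|$ is a norm. By John's theorem, after a volume-preserving linear map there is $\varrho>0$ with $\varrho|v|\le\mathbb E|v\cdot X|\le\sqrt d\,\varrho|v|$. Then $\mathbb E|X|\le d^{3/2}\varrho$, so Markov's inequality gives $\operatorname{vol}(A)\le C\varrho^d$.

Now $J=|\det(X_1,\dots,X_d)|$ is the product of the distances from each $X_i$ to the span of its predecessors. Each distance has conditional mean at least $\varrho$. So $\mathbb EJ\ge\varrho^d\ge c\operatorname{vol}(A)$, which proves (1).

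Given $\mathcal F_{l-1}$, the vector $(z^l_j(x_i))_{i\le D}$ is Gaussian with covariance $M^\top M$, where $M$ has columns $a^{l-1}(x_i)$. On $\mathcal E_{l-1}$,

$$J-C\eta\le|\det(P^{l-1}M)|\le C\sqrt{\det M^\top M}.$$

Bounding the Gaussian density gives $(J-C\eta)\,\mathbb P(x_1,\dots,x_D\in A\mid\mathcal F_{l-1})\le Ct^D$. Integrating over $\mathcal X^D$ and using (1), we get, conditionally on $\mathcal F_{l-1}$,

$$c\,\mathbb E\operatorname{vol}(A)^{D+1}\le Ct^D+C\eta\,\mathbb E\operatorname{vol}(A)^D .$$

Young's inequality absorbs the last term into the left side, at a cost of $C\eta^{D+1}\le Ct^D$. ∎

From now on $(\pi,R_\pi)$ denotes one of three pairs: $(\mu_N,R_N)$; $(\mu,R_\infty)$; or an arbitrary probability measure on $\mathcal X$, independent of the weights, together with $R_\pi=m^{1/8}$.

**Lemma 4.** *If $r=o(R_\pi)$, then for each $l\le H$,*

$$\Gamma:=\sup_{\delta\in\mathbb R_+^m,\ |\delta|\le r}\ \frac1{\sqrt m}\sum_j\int|\beta^l_j|\,(\delta_j-|z^l_j|)_+\,d\pi\ \longrightarrow\ 0\quad\text{in probability.}$$

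*Proof.* Write $\mathbb E'$ for expectation restricted to $\mathcal E_{l-1}$. Fix $j$, and put $\nu(t)=\int|\beta^l_j|\mathbf 1\{|z^l_j|\le t\}\,d\pi$. For any $\lambda>0$, the $j$-th integral in $\Gamma$ equals

$$\int_0^{\delta_j}\nu(t)\,dt\le\lambda\delta_j^2+\Phi,\qquad\Phi:=\int_0^\infty(\nu(t)-2\lambda t)_+\,dt .$$

Hence $\mathbb E'\Gamma\le\lambda r^2/\sqrt m+\sqrt m\,\mathbb E'\Phi$.

Given $\mathcal F_{l-1}$, each $z^l_j(x)$ is Gaussian with variance at least one. So Lemma 2 gives

$$\mathbb E\big[|\beta^l_j(x)|^q\,\mathbf 1\{|z^l_j(x)|\le t\}\big]\le C_q\,t.\tag{2}$$

We will repeatedly use the inequality $(u-v)_+\le|u|^q/v^{q-1}$, valid for $v>0$ and $q\ge1$.

*Arbitrary $\pi$.* By (2) and Jensen's inequality, $\mathbb E\nu$ and $\mathbb E\nu^4$ are at most $Ct$. Therefore $\mathbb E\Phi\le C\int_0^\infty\min\{t,\lambda^{-3}t^{-2}\}\,dt\le C\lambda^{-2}$.

*The case $\pi=\mu_N$, with $N\le\infty$.* By (2), the range $t\le t_0:=\max\{\eta,1/(N\lambda)\}$ contributes at most $Ct_0^2$ to $\mathbb E'\Phi$. For $t>t_0$, put $\nu_q=\int|\beta^l_j|^q\mathbf 1\{|z^l_j|\le t\}\,d\mu$.

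Minkowski's inequality and Lemma 2 give $\mathbb E[\nu_q^n\mid\mathcal F_l]\le C\mu(A)^n$, with $A$ as in Lemma 3. Thus $\mathbb E'\nu_q^n\le Ct^D$ for each fixed $n\ge D+1$. Using $n=D+1$ and $n=D+3$,

$$\int_{t_0}^\infty\mathbb E'(\nu_1-\lambda t)_+\,dt\le C\int_0^\infty\min\{\lambda^{-D},\lambda^{-D-2}t^{-2}\}\,dt\le C\lambda^{-D-1}.$$

For finite $N$, given the weights, $\nu$ is an average of $N$ independent terms with mean $\nu_1$. Rosenthal's inequality with $q=2D+2$ yields

$$\mathbb E'|\nu-\nu_1|^q\le C\,\mathbb E'\big[N^{1-q}\nu_q+(\nu_2/N)^{D+1}\big]\le C\big(N^{1-q}t+N^{-D-1}t^D\big).$$

Dividing by $(\lambda t)^{q-1}$ and integrating over $t>t_0\ge1/(N\lambda)$ gives

$$\int_{t_0}^\infty\mathbb E'(\nu-\nu_1-\lambda t)_+\,dt\le C(N\lambda)^{-2}+C\lambda^{-D-1}/N .$$

Altogether, $\mathbb E'\Phi\le C(\lambda^{-D-1}+(N\lambda)^{-2}+\eta^2)$.

Now choose $\lambda=s\sqrt m/R_\pi^2$ with $s\ge1$, and note that $\sqrt m/R_N^2=\max\{m^{1/4}/N,\ m^{1/(2D+2)}\}$. In all cases,

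$$\mathbb E'\Gamma\le s(r/R_\pi)^2+Cs^{-2}+Cm^{-1/6}.$$

Let $m\to\infty$ and then $s\to\infty$. ∎

In Lemma 4 the allowance $\delta_j$ of a neuron does not depend on $x$. A deep network might do better, by using its early layers to steer the perturbation towards different neurons for different inputs. We now rule this out.

Let $1\le r\le R=O(R_\infty)$. Let $\mathcal K(r,R)$ consist of all $\theta=\theta_{\rm init}+\Delta+V$ such that $|\Delta|\le r$ and $V\in\mathbb R^m$ is a change of the first-layer biases with

$$|V|\le R,\qquad|V|_1\le r\sqrt{m/\log m}.$$

The component $V$ will later carry the pattern. Put $u^l=z^l_\theta-z^l$ and $h^l=(z^l_\theta)_+-z^l_+$. Then

$$u^1=\Delta^1a^0+V,\qquad u^{l+1}=U^{l+1}h^l/\sqrt m+\Delta^{l+1}a^l_\theta.\tag{3}$$

**Lemma 5.** *There is $\tau=CR\sqrt{\log m/m}$ such that the following holds whp. For every $\theta\in\mathcal K(r,R)$ and $2\le l\le H$, some $\delta\in\mathbb R^m_+$ with $|\delta|\le Cr$ satisfies*

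$$|u^l_j(x)|\le\max\{\delta_j,\tau\}\qquad\text{for all }j\text{ and all }x\in\mathcal X.$$

*Proof.* Condition on $\mathcal F_{l-1}$ within $\mathcal E_{l-1}$. Fix a unit vector $v\in\mathbb R^m$ and points $x_1,\dots,x_m\in\mathcal X$. For a family of maps $F:\mathcal X\to\mathbb R^m$ indexed by $(\Delta,V)$, define

$$\mathcal G(F)=\mathbb E_G\sup_{\Delta,V}\sum_jv_j\,G_j\cdot F(x_j),$$

where $G_j$ are the rows of an independent $m\times m$ standard Gaussian matrix $G$.

We peel off one layer at a time, as in Bartlett and Mendelson (2002). For layers $i<l$, the Sudakov–Fernique inequality gives

$$\mathcal G(h^i)\le\mathcal G(u^i),\qquad\mathcal G(U^ih^{i-1}/\sqrt m)\le3\,\mathcal G(h^{i-1}).$$

Since $a^{i-1}_\theta$ is bounded, the Frobenius norm of $\sum_jv_jG_ja_\theta^{i-1}(x_j)^\top$ is at most $C\|G\|$. So $\mathcal G(\Delta^ia^{i-1}_\theta)\le Cr\sqrt m$. Since $\sum_jv_jG_j$ is standard Gaussian, $\mathcal G(V)\le\sup|V|_1\sqrt{2\log 2m}\le Cr\sqrt m$. By (3) and induction, $\mathcal G(h^{l-1})\le Cr\sqrt m$.

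The matrix $U^l$ is independent of the family $h^{l-1}$, so it can play the role of $G$. Thus

$$\sup_{\Delta,V}\frac1{\sqrt m}\sum_jv_j\,U^l_j\cdot h^{l-1}(x_j)$$

has mean at most $Cr$. It is also $CR/\sqrt m$-Lipschitz in $U^l$. It therefore exceeds $Cr+C_1R\sqrt{s\log m/m}$ with probability at most $m^{-cC_1^2s}$.

Take a union bound over all sets $S$ of $s$ neurons, all $v$ in a $\frac12$-net of the unit sphere of $\mathbb R^S$, and all $(x_j)_{j\in S}$ from a $1/m$-net of $\mathcal X$. There are at most $m^{Cs}$ choices. For large $C_1$, the failure probabilities sum over $s\ge1$ to $o(1)$.

On $\mathcal E$, rounding $x_j$ to the net changes $U_j^l\cdot h^{l-1}(x_j)/\sqrt m$ by at most $C/\sqrt m$. The other term in (3) has $j$-th coordinate at most $C|\Delta^l_j|$. Writing $\bar u_j=\sup_x|u^l_j(x)|$, we obtain for all $\theta$ and $S$

$$\Big(\sum_{j\in S}\bar u_j^2\Big)^{1/2}\le Cr+\frac\tau2\sqrt{|S|}.$$

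For $S=\{j:\bar u_j>\tau\}$, the last term is at most half of the left side. Take $\delta_j=\bar u_j\mathbf 1\{j\in S\}$. ∎

We can now expand the network. Define

$$F_V=\frac{\beta^1\cdot[(z^1+V)_+-z^1_+]}{\sqrt m},\qquad\omega_\pi(V)^2=\frac1m\sum_j\Big(\int|\beta^1_j|\,\mathbf 1\{|z^1_j|<2|V_j|\}\,d\pi\Big)^2 .$$

**Lemma 6.** *If $r=o(R_\pi)$, then uniformly over $\theta\in\mathcal K(r,R)$,*

$$\|f_\theta-f-\nabla f\cdot\Delta-F_V\|_{L^1(\pi)}\le o_P(1)+2r\,\omega_\pi(V).$$

*Proof.* Put $\zeta=\Delta^1a^0$, so that $|\zeta_j|\le\sqrt2|\Delta^1_j|$. Define, coordinatewise,

$$\rho^1=(z^1+V+\zeta)_+-(z^1+V)_+-\mathbf 1\{z^1>0\}\zeta,\qquad\rho^l=h^l-\mathbf 1\{z^l>0\}u^l\quad(l\ge2).$$

Multiplying (3) by $g^{l+1}$ and telescoping gives the exact identity

$$f_\theta-f=F_V+\sum_{l=0}^Hg^{l+1}\cdot\Delta^{l+1}a^l_\theta+\frac1{\sqrt m}\sum_{l=1}^H\beta^l\cdot\rho^l .$$

On $\mathcal E$, the first sum differs from $\nabla f\cdot\Delta=\sum_lg^{l+1}\cdot\Delta^{l+1}a^l$ by at most $CR^2/\sqrt m\to0$.

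For $l\ge2$, Lemma 5 gives

$$|\rho^l_j|\le(|u^l_j|-|z^l_j|)_+\le(\delta_j-|z^l_j|)_++(\tau-|z^l_j|)_+ .$$

The first term contributes $o_P(1)$ by Lemma 4. The second does not depend on $\theta$, and by (2) its expected contribution is at most $C\sqrt m\,\tau^2\to0$.

For $l=1$,

$$|\rho^1_j|\le|\zeta_j|\,\mathbf 1\{|z^1_j|\le|\zeta_j|+|V_j|\}\le(3|\zeta_j|-|z^1_j|)_++|\zeta_j|\,\mathbf 1\{|z^1_j|<2|V_j|\}.$$

Lemma 4 handles the first term. By Cauchy–Schwarz, the second contributes at most $2r\omega_\pi(V)$. ∎

This gives the first half of the transition.

**Theorem 1.** *Below the radius $R_N$ only convex patterns occur. Precisely, let $r=o(R_N)$, and let $L^{\rm lin}_N$ be the convex loss of the network linearised at $\theta_{\rm init}$. Then*

$$\sup_{|\theta-\theta_{\rm init}|\le r}|L_N(\theta)-L_N^{\rm lin}(\theta)|\to0\quad\text{in probability.}$$

*For every non-convex $\mathcal T$ there is $\epsilon>0$ such that, whp, no slice contained in this ball draws $\mathcal T$ in $L_N$ to accuracy $\epsilon$.*

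*Proof.* We may assume $r\ge1$. Apply Lemma 6 with $V=0$, and use that $\ell$ is 1-Lipschitz. A continuous non-convex $\mathcal T$ violates a midpoint inequality by some amount $3\epsilon>0$. The loss on a slice drawing it violates that inequality by at least $\epsilon$, whereas $L^{\rm lin}_N$ satisfies it. ∎

For the second half we follow two ideas of Czarnecki et al. (2019). The coordinates $\alpha$ enter through the first-layer biases, and the averaged loss is treated as a final activation. Here, however, the rest of the network cannot be changed, so we select suitable neurons from those already present.

**Lemma 7.** *Let $\psi:Q\to\mathbb R$ be continuous with $\psi(0)=0$, and let $0<\epsilon\le1$. There are random linear maps $V^{\rm ball}$ and $V^{\rm slab}$ from $\mathbb R^k$ to $\mathbb R^m$, supported on the first and second half of the neurons respectively, with the following properties.*

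*(a) Let $V=V^{\rm ball}(\alpha)$, and let $\pi$ be any of the measures above. Then $\sup_\alpha\omega_\pi(V)=O_P(1/R_\infty)$, and whp, for all $\alpha\in Q$,*

$$|V|\le CR_\infty,\qquad|V|_1\le C\sqrt m,\qquad\|F_V-\psi(\alpha)\|_{L^1(\pi)}\le\epsilon .$$

*(b) Let $N\le N_*$ and $V=V^{\rm slab}(\alpha)$. Then $\sup_\alpha\omega_\pi(V)=O_P(1/R_N)$ for $\pi\in\{\mu_N,\mu\}$, and whp, for all $\alpha\in Q$,*

$$|V|\le CR_N,\quad|V|_1\le CN\sqrt m,\quad\|F_V-\psi(\alpha)\|_{L^1(\mu_N)}\le\epsilon,\quad\|F_V\|_{L^1(\mu)}\le\epsilon .$$

*Proof.* **A small network for $\psi$.** One-hidden-layer ReLU networks are dense in $C(Q)$ (Leshno et al., 1993). So there are signs $\varsigma_i$, numbers $t_i$ and vectors $v_i\in\mathbb R^k$ such that

$$\Psi(s,\alpha)=\sum_{i=1}^M\varsigma_i\big[(s+t_i+v_i\cdot\alpha)_+-(s+t_i)_+\big]$$

satisfies $|\Psi(0,\cdot)-\psi|\le\epsilon/4$ on $Q$. By appending one unit with very negative $t_i$, we arrange that $\sum_i\varsigma_iv_i=0$.

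Then $\Psi$ is bounded on $\mathbb R\times Q$, and it vanishes for $|s|\ge K:=1+\max_{i,\alpha}(|t_i|+|v_i\cdot\alpha|)$. It is $M$-Lipschitz in $s$, so

$$|\Psi(s,\alpha)-\psi(\alpha)|\le\epsilon/2\qquad\text{for }|s|\le\kappa:=\epsilon/(4M).\tag{4}$$

**Selecting neurons.** In cases (a) and (b) respectively, define $\mathcal S\subset\mathbb R^D$ by

$$\mathcal S=\{w:|w|\le\kappa\delta/2\},\qquad\mathcal S=\bigcup_{n\le N}\{w:|w\cdot a^0(x_n)|\le\kappa\delta|a^0(x_n)|/2\},$$

where $x_n$ are the training inputs. Put $N'=1$ in case (a) and $N'=N$ in case (b). Let $p=p(\delta)$ be the standard Gaussian measure of the ball, or of one slab.

Put $n_0=\lfloor m/(2M)\rfloor$, $b=b^1$ and $c_0=\mathbb E(b_1)_+$. Choose $\delta>0$ so that

$$2^{1-H}c_0\,n_0\,\delta\,p=\sqrt m.\tag{5}$$

Thus $\delta\asymp m^{-1/(2D+2)}$ in case (a) and $\delta\asymp m^{-1/4}$ in case (b). In both cases $N'\delta\log m\to0$.

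Form $M$ groups of $n_0$ neurons in the relevant half of the first layer. Let $w_j$ be the rows of $W^1$ and $e_D$ the last coordinate vector. Select neuron $j$ of group $i$ if

$$\operatorname{sign}b_j=\varsigma_i\quad\text{and}\quad w_j\in\mathcal S+\delta t_ie_D .$$

Set $V_j(\alpha)=\delta\,v_i\cdot\alpha$ for selected neurons, and $V_j=0$ for all others.

Given the inputs, neurons are selected independently, each with probability at most $CN'p$. As $mp\to\infty$, the number selected is $O(mN'p)$, both whp and in every $L^q$. By (5), $|V|_1\le CN'\sqrt m$ and $|V|^2\le CN'\delta\sqrt m$. These are the stated norm bounds.

**The effect on the output.** Fix $x$ and $\alpha$. Put $\xi=(z^1+V)_+-z^1_+$, $Z=b\cdot\xi/\sqrt m$ and $\bar Z=\mathbb E[Z\mid\mathcal F_0]$. Since $|\xi_j|\le|V_j|$, the norm $|\xi|$ is $O(m^{1/4})$ in every $L^q$.

Given the inputs, the terms $b_j\xi_j$ are independent, with $q$-th absolute moments at most $C_qN'p\delta^q$. Rosenthal's inequality shows that $Z-\bar Z$ is $O(m^{-1/4})$ in every $L^q$. By Lemma 2 and Hölder's inequality,

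$$\mathbb E|F_V(x)-\gamma_1\bar Z|^q\le C_q\,m^{-q/4}.\tag{6}$$

To compute $\bar Z$, use $\mathbb E[b_j\mathbf 1\{\operatorname{sign}b_j=\varsigma_i\}]=\varsigma_ic_0$, and substitute $w_j=w+\delta t_ie_D$ in group $i$. The substitution multiplies the Gaussian density by $1+O(\delta\log m)$ on $\{|w|\le\log m\}$, and the complement has superpolynomially small mass. By (5), uniformly in $x$ and $\alpha$,

$$2^{1-H}\bar Z=\frac1p\,\mathbb E_w\Big[\mathbf 1_{\mathcal S}(w)\,\Psi\Big(\frac{w\cdot a^0(x)}\delta,\alpha\Big)\Big]+O(N'\delta\log m).\tag{7}$$

The right side is bounded in both cases, since the integrand is supported on a set of Gaussian measure $O(p)$.

Apply (6) with $q>4k$ on a $1/m$-net of $Q$, and use $\mathbb E|\gamma_1-2^{1-H}|\to0$. Uniformly over the net, $F_V$ is within $o_P(1)$ in $L^1(\pi)$ of the main term of (7). On $\mathcal E$, the map $\alpha\mapsto F_{V(\alpha)}(x)$ is $C\sqrt m$-Lipschitz, and $\psi$ is uniformly continuous. It therefore suffices to evaluate that main term.

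In case (a), it is within $\epsilon/2$ of $\psi(\alpha)$ for every $x$, by (4).

In case (b), at $x=x_n$, the $n$-th slab contributes a value within $\epsilon/2$ of $\psi(\alpha)$. For the other slabs, note that the Gram determinant of $a^0(x),a^0(x')$ is at least $|x-x'|^2$. Hence

$$\mathbb P_w\big(|w\cdot a^0(x)|\le2K\delta,\ |w\cdot a^0(x')|\le2K\delta\big)\le C\min\Big\{\delta,\frac{\delta^2}{|x-x'|}\Big\}.\tag{8}$$

For independent $x,x'\sim\mu$, the right side has mean at most $C\delta^2\log m$. So the other slabs contribute at most $CN\delta\log m\to0$ in expectation, with a bound that is independent of $\alpha$. At a fresh input $x\sim\mu$ this estimate applies to all $N$ slabs, which gives the claim in $L^1(\mu)$.

**The bounds on $\omega_\pi$.** In case (a), $V_j\ne0$ requires an $\mathcal F_1$-measurable event of probability $O(p)$. Lemma 2 gives $\mathbb E\sup_\alpha\omega_\pi^2\le Cp\asymp R_\infty^{-2}$.

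In case (b), we have $|V_j|\le K\delta$. Lemma 2 and (8) give

$$\mathbb E\sup_\alpha\omega_\pi^2\le C\,\mathbb E\big[\pi(|z^1_1|\le2K\delta)^2\big]\le C(\delta/N+\delta^2\log m)\le CR_N^{-2}.\qquad∎$$

Lemma 7 adds $\psi(\alpha)$ to the predictions. The effect on the loss is described by the *implicit activation* at $\theta_0$,

$$\sigma_N(t)=\frac1N\sum_n\big[\ell(f_{\theta_0}(x_n)+t,y_n)-\ell(f_{\theta_0}(x_n),y_n)\big],$$

with an expectation in place of the average when $N=\infty$. It is convex, 1-Lipschitz and zero at zero.

Call $\theta_0$ *$B$-responsive* for $L_N$ if $\max\{\sigma_N(B),\sigma_N(-B)\}\ge1$. This only asks that a bounded shift of the output can raise the loss. For the logistic and hinge losses it holds with $B=3A+4$ whenever the mean of $|f_{\theta_0}|$ is at most $A$. Indeed, these losses satisfy $\ell(f+B,y)+\ell(f-B,y)\ge B-|f|$ and $\ell(f,y)\le1+|f|$.

**Lemma 8.** *Given $\mathcal T$, $B>0$ and $0<\epsilon\le1$, there is a finite family of continuous functions $\psi$ with $\psi(0)=0$ that has the following property. For every convex 1-Lipschitz $\sigma$ with $\sigma(0)=0$ and $\max\sigma(\pm B)\ge1$, some member satisfies $|\sigma\circ\psi-\mathcal T|\le3\epsilon$.*

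*Proof.* Put $B'=B/\epsilon$. After a reflection we may assume $\sigma(B)\ge1$, so $\sigma\ge1$ on $[B,\infty)$. If $\sigma<-\epsilon$ somewhere on $[0,B]$, convexity gives $\sigma(-t)\ge\epsilon t/B$ for $t\ge0$, and we reflect again. In either case, $\sigma\ge-\epsilon$ on $[0,B']$ and $\sigma(B')\ge1$.

On $[0,B']$, the function $\tilde\sigma(t)=\sigma(t)_++\epsilon t/B'$ is within $2\epsilon$ of $\sigma$ and has slope at least $\epsilon/B'$. As $\sigma$ varies, the functions $\pm\tilde\sigma^{-1}\circ\mathcal T$ are therefore uniformly bounded and equicontinuous. Take a finite $\epsilon$-net of them. ∎

We can now prove the main result.

**Theorem 2.** *Every pattern occurs at radius $O(R_N)$, through every responsive point of the convex region. Precisely, for every $\mathcal T$, $\epsilon>0$ and $B>0$ there is $C$ such that the following holds whp, for any given $r=o(R_N)$. Through every $B$-responsive $\theta_0$ with $|\theta_0-\theta_{\rm init}|\le r$ passes a slice of radius at most $CR_N$ that draws $\mathcal T$ in $L_N$ to accuracy $\epsilon$.*

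*Proof.* Build $V^{\rm ball}$ from a function $\psi_1$ and, if $N\le N_*$, build $V^{\rm slab}$ from a function $\psi_2$. Let $V$ be their sum. Either summand may be omitted, in which case its function is taken to be zero. The supports are disjoint, so both $F_V$ and $\omega_\pi(V)^2$ add.

Enlarge $r$ to at least $\log m$, and to at least $N\log m$ if $N\le N_*$. It remains $o(R_N)$. By Lemma 7, whp both $\theta_0$ and $\theta_0+V(\alpha)$ lie in $\mathcal K(r,CR_\infty)$. Also $r\sup_\alpha\omega_\pi(V(\alpha))=o_P(1)$ for $\pi\in\{\mu_N,\mu\}$.

Apply Lemma 6 at these two points and subtract. Uniformly in $\theta_0$ and $\alpha$,

$$\|f_{\theta_0+V(\alpha)}-f_{\theta_0}-F_{V(\alpha)}\|_{L^1(\pi)}=o_P(1).$$

Since $\ell$ is 1-Lipschitz, Lemma 7 now shows that whp, for all $\theta_0$ in the ball and all $\alpha\in Q$,

$$\begin{aligned}\big|L_N(\theta_0+V(\alpha))-L_N(\theta_0)-\sigma_N(\psi_1(\alpha)+\psi_2(\alpha))\big|&\le3\epsilon,\\ \big|L_\infty(\theta_0+V(\alpha))-L_\infty(\theta_0)-\sigma_\infty(\psi_1(\alpha))\big|&\le3\epsilon.\end{aligned}\tag{9}$$

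This holds simultaneously for any fixed finite collection of pairs $(\psi_1,\psi_2)$.

Given $\theta_0$, choose $\psi$ from the family of Lemma 8 with $|\sigma_N\circ\psi-\mathcal T|\le3\epsilon$. If $N\le N_*$, use only $V^{\rm slab}$, with $\psi_2=\psi$. Otherwise use only $V^{\rm ball}$, with $\psi_1=\psi$. The radius is at most $CR_N$ and the accuracy is $6\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

Theorems 1 and 2 each show that the other has the right radius, with no logarithmic gap. Because Theorem 2 is uniform in $\theta_0$, that point may depend on the initialisation and the data in any way. For example, on $\mathcal E$ gradients are bounded within distance $\sqrt m$ of $\theta_{\rm init}$. The theorem therefore covers every responsive iterate of gradient descent or SGD with step sizes summing to $o(R_N)$.

**Observation 1.** *Suppose that $N\ge N_*$ and also $r=o(\sqrt N)$. Then the slices of Theorem 2 can be chosen to draw $\mathcal T$ in the test loss as well.*

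*Proof.* Use only $V^{\rm ball}$. By (9), it suffices to show that $\sigma_N-\sigma_\infty\to0$ uniformly in $\theta_0$ and $|t|\le B'$. Lemma 6 with $V=0$ lets us replace $f_{\theta_0}$ by its linearisation. Since $|\nabla f|\le C$ on $\mathcal E$, symmetrisation and contraction bound the remaining difference by $O_P((r+B')/\sqrt N)$. ∎

**Observation 2.** *Finding the slices requires no training of the wide network.*

*Proof.* The family in Lemma 8 and its approximants $\Psi$ do not depend on $m$ or $N$. Choosing a member requires only the predictions at $\theta_0$ and the labels. The directions then come from one backward pass, which gives $b$, and $O(mN)$ inner products in $\mathbb R^D$. ∎

**Observation 3.** *For every dataset in $\mathcal X$, of any size and independent of the weights, Theorem 1 holds for $r=o(m^{1/8})$. For such $r$, Theorem 2 holds with radius $CR_\infty$. For a fixed dataset with distinct inputs the radius improves to $Cm^{1/8}$, with $C$ depending on the dataset. In that case both statements about patterns also hold for the squared loss, at every $\theta_0$ in the ball with zero loss.*

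*Proof.* Lemmas 4, 6 and 7(a) cover arbitrary $\pi$. For fixed distinct inputs the right side of (8) is $O(\delta^2)$, so the proof of Lemma 7(b) applies too.

For fixed $N$, the norm in $L^1(\mu_N)$ controls every training prediction. Residuals are bounded on a slice through a zero-loss point that draws a pattern, and the squared loss is Lipschitz on bounded sets. This gives the statement from Theorem 1. For Theorem 2, note that $\sigma_N(t)=t^2$ and take $\psi=\sqrt{\mathcal T}$. ∎

It remains to ask what the test loss shows when $N$ is below $N_*$.

**Theorem 3.** *With few samples, the training picture does not determine the test picture. Precisely, let $N\le N_*$ and $r=o(R_N)$. Fix $B,\epsilon>0$ and patterns $\mathcal T,\mathcal T'$. The following hold whp for all $\theta_0$ with $|\theta_0-\theta_{\rm init}|\le r$.*

1. *The slices of Theorem 2 can be chosen so that the test loss stays within $\epsilon$ of $L_\infty(\theta_0)$.*
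2. *Given $R=o(R_\infty)$, if $\mathcal T'$ is non-convex and $\epsilon$ is small enough, no slice through $\theta_0$ of radius at most $R$ draws $\mathcal T'$ in $L_\infty$ to accuracy $\epsilon$. When $N=o(N_*)$, this applies to $R=CR_N$ for every fixed $C$.*
3. *If $\theta_0$ is $B$-responsive for both losses, one slice through $\theta_0$ of radius at most $CR_\infty$ draws $\mathcal T$ in $L_N$ and $\mathcal T'$ in $L_\infty$, both to accuracy $\epsilon$.*

*Proof.* The first claim is (9) with $\psi_1=0$. The second is Theorem 1 with $N=\infty$, applied to the ball of radius $r+R$.

For the third, use Lemma 8 to choose $\psi$ for the pair $(\sigma_N,\mathcal T)$ and $\psi'$ for the pair $(\sigma_\infty,\mathcal T')$. Both come from fixed finite families. Apply (9) with $\psi_1=\psi'$ and $\psi_2=\psi-\psi'$, and rescale $\epsilon$. ∎

## 3 Conclusions

We have located the patterns of Skorokhodov and Burtsev (2019) and Czarnecki et al. (2019) relative to the weights of a wide ReLU network:

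- the loss is asymptotically convex up to the scale $R_N$, and contains every pattern at that scale;
- the slices pass exactly through lazily trained weights and move only first-layer biases;
- for every dataset the change happens between $m^{1/8}$ and $m^{(d+1)/(4d+8)}$, and both ends are attained;
- non-convex patterns of optimal radius can transfer to test data when $N\ge N_*$, and cannot when $N=o(N_*)$;
- for $N\le N_*$, the training and test pictures on one slice can be prescribed independently.

These results are asymptotic in the width, with depth and dimension fixed. We have not determined the best constant for a given pattern, the threshold for the squared loss with growing $N$, or the behaviour around weights that have left the lazy regime.

Within this scope, the results limit what a loss plot in chosen directions can establish. The same trained network lies at the bottom of a wide basin, of a narrow well, and of a valley that exists only on its training set. Which of these appears depends on the directions plotted.

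## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.

Z. Chen, Y. Cao, D. Zou, and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? *ICLR*, 2021.

W. M. Czarnecki, S. Osindero, R. Pascanu, and M. Jaderberg. A deep neural network's loss surface contains every low-dimensional pattern. arXiv:1912.07559, 2019.

S. W. Drury. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois Journal of Mathematics*, 28, 1984.

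H. Groemer. On some mean values associated with a randomly selected simplex in a convex set. *Pacific Journal of Mathematics*, 45, 1973.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

I. Skorokhodov and M. Burtsev. Loss landscape sightseeing with multi-point optimization. arXiv:1910.03867, 2019.

G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.
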